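# The Speed Limit of Monotone File Allocation with Neighbours-Only Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a divisible file can be reallocated over a network if the allocation must always be feasible, its cost must never rise, and messages travel one link per round. Each node has a convex cost with curvature between 1 and $\kappa$, which it can measure only at its current share of the file.

On every connected network of diameter $D$, and for $\kappa\ge256$, halving the excess cost is shown to require $\Omega(\kappa+D\kappa^{3/4})$ rounds in the worst case. The exponent $3/4$ is exact: a deterministic algorithm reduces the excess cost to a fraction $\epsilon\le 1/2$ of its initial value in $O((\kappa+D\kappa^{3/4})\sqrt{\log\kappa}\,\log(1/\epsilon))$ rounds. This algorithm deliberately places parts of the file at expensive nodes. We show that algorithms which decline to do so need $\Omega(D\kappa)$ rounds.

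## 1. Introduction

A resource allocation algorithm that runs on a live system exposes users to every allocation it tries. Two guarantees are therefore valuable: each allocation should be *feasible*, and the sequence of costs should be *monotone*. Kurose and Simha [9] gave a file allocation algorithm with both properties, in which marginal costs are averaged over the whole network at each iteration. In their section 8.2 they asked whether these properties and rapid convergence can be retained when nodes communicate only with their neighbours. They also proposed estimating marginal costs from the running system.

In this paper we answer their question for such measurement-based algorithms. Let $D$ be the diameter of the network and $\kappa$ the condition number of the costs. Flooding the marginal costs before each iteration halves the excess cost in $O(D\kappa)$ rounds. If monotonicity is abandoned, standard acceleration gives $O(D\sqrt\kappa)$. We show that, with monotonicity, the optimal worst-case halving time for $\kappa\ge256$ is of order

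$$\kappa+D\kappa^{3/4}$$

on every network, up to a factor $O(\sqrt{\log\kappa})$. The lower bound permits randomization and unlimited memory, computation and message length. We do not close the remaining factor, and we do not determine the optimal dependence on the final accuracy.

Section 2 reviews earlier work and section 3 defines the model. Section 4 describes the lower bound, section 5 presents the algorithm, and section 6 lists open questions. The formal statements and their proofs are in the appendix.

## 2. Feasible and Monotone Approaches to Resource Allocation

The algorithm of [9] derives from Heal's planning procedure [6]. Neighbours-only procedures of this type begin with the center-free algorithms of Ho, Servi and Suri [7], whose weights were optimized by Xiao and Boyd [14]. Doan and Olshevsky [3] gave a feasible, monotone protocol that takes $O(\kappa N^2\log(1/\epsilon))$ rounds on a connected network of $N$ nodes, without non-negativity constraints. Wu, Magnússon and Johansson [12] maintain feasibility under local constraints by means of barrier functions. In the rates we know for monotone methods, $\kappa$ is multiplied by a network factor.

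Methods that are not required to be monotone achieve a $\sqrt\kappa$ dependence [10], [15]. Feasibility is no obstacle to this. The accelerated method of [1] evaluates gradients only at feasible points, so with restarts and flooding it halves the excess cost in $O(D\sqrt\kappa)$ rounds. "Monotone" accelerated methods such as [2] do not meet our requirement, because their trial points may raise the cost.

The closest lower bound we know is that of Yarmoshik et al. [15] for optimization with coupled constraints. It grows as $\sqrt\kappa$, concerns linear-span algorithms on specially chosen graphs, and does not involve monotonicity.

We borrow several ideas. Altering a function where it has not yet been examined is the resisting-oracle technique of [11]. Trade at a fixed price, with the long side of the market rationed, is classical [4]. Saving past gains to cover future risks appears in conservative bandits [13] and in the energy tanks used for control under delay [5]. In those settings the savings are a number in an account. Under monotonicity a realized gain can never be spent, so savings must be stored in the allocation itself. The limited capacity of this storage produces the exponent $3/4$.

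## 3. Model Formulation

The network is a connected undirected graph with $N\ge2$ nodes and diameter $D$. We use the following terms.

- $x_i$ is the share of the file at node $i$. An allocation is *feasible* if $x_i\ge0$ for all $i$ and $\sum_i x_i=1$.
- $f_i$ is the cost at node $i$. It is differentiable and, for a given $\kappa\ge2$, satisfies
$$y-x\;\le\; f_i'(y)-f_i'(x)\;\le\;\kappa(y-x)\qquad(0\le x\le y).\tag{1}$$
A cost given only on $[0,1]$ is extended quadratically.
- $F(x)=\sum_i f_i(x_i)$ is the total cost, and $F^*$ is its minimum over feasible allocations.
- $\Gamma(x)=F(x)-F^*$ is the *excess cost*.

An *instance* consists of the costs and a feasible allocation $x(0)$. Every node knows the graph, $\kappa$ and its own share. In round $t=0,1,\ldots$, node $i$ measures $f_i$ and $f_i'$ at $x_i(t)$, exchanges arbitrary messages with its neighbours, and chooses $x_i(t+1)$. As in [9], the routes taken by file fragments are unrestricted.

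An algorithm is *admissible* if, for every instance and every outcome of its random choices, each $x(t)$ is feasible and $F(x(t+1))\le F(x(t))$.

The M/M/1 costs $(C_i+k/(\mu-\lambda x))x$ of [9] satisfy (1) on $[0,1]$ after scaling, with $\kappa=(1-\lambda/\mu)^{-3}$, so our upper bound applies to them. Our lower bounds concern algorithms that must be admissible for the whole class (1). If the nodes knew their cost functions in advance, they could flood them and finish in $D$ rounds.

The *baseline algorithm* repeatedly floods the shares and marginal costs and moves to the feasible $y$ minimizing

$$\sum_i \Big[f_i'(x_i)(y_i-x_i)+\frac\kappa2(y_i-x_i)^2\Big].\tag{2}$$

When no share reaches zero, this is the update of [9] with stepsize $1/\kappa$.

## 4. A Lower Bound for Neighbours-Only Algorithms

Let nodes 1 and 2 be at distance $D$, and call the other nodes *relays*. The file starts at node 1, and the costs are

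$$f_1(x)=f_2(x)=\frac{x^2}{2},\qquad f_j(x)=Cx+\frac{x^2}{2}\quad\text{for each relay } j,\tag{3}$$

where $C\ge1$ plays the role of a communication cost. The optimum divides the file equally between nodes 1 and 2.

Informally, the difficulty is as follows. The cost of node 2 might turn steep just beyond the largest share it has held. Node 1 would not hear of this for $D$ rounds and would continue to shed the file. The other nodes would have to absorb that surplus without raising the total cost.

They can offset the damage in two ways. Unloading the relays into node 2 saves about $C^2/\kappa$ before node 2 becomes too expensive. Rebalancing the relays among themselves saves about $1/C^2$, since together they can hold only about $1/C$ of the file. At $C=\kappa^{1/4}$ both savings are of order $\kappa^{-1/2}$. This pays for a surplus of order only $\kappa^{-3/4}$ in each period of $D$ rounds. Theorem 1 makes the argument precise.

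Call an algorithm *thrifty* if it never gives a share to an empty node whose marginal cost exceeds that of every node currently holding part of the file. Theorem 2 shows that the baseline has the optimal halving time among thrifty admissible algorithms, up to a constant factor.

## 5. A Nearly Optimal Algorithm

### 5.1 Algorithmic Approach

The algorithm runs trading *sessions*, each at a fixed price $p$. A buyer has marginal cost below $p$, and a seller has marginal cost above it. The *margin* $g$ is $p-f_i'(x_i)$ for a buyer and $f_i'(x_i)-p$ for a seller.

A trader and four nearby *helpers* form a *cell*. The cell commits to trade up to an amount $s$, its *speed*, before the next flood. If the trader's margin collapses in the meantime, the cell keeps its commitment and covers the loss by undoing a misallocation prepared among the helpers. We call this a *release*.

The helpers work in two pairs. The *standby* pair holds a release for the present speed. The *spare* pair uses part of the trading profit to prepare a release for twice that speed. An outer bisection searches for a useful price.

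### 5.2 Algorithm Statement

If $N<10$ we use the baseline. Otherwise, increase $\kappa$ by a factor of at most 16 so that $\kappa=\tau^4$ for an integer $\tau\ge2$. Put $A=6000$.

The nodes of a connected graph can be ordered so that consecutive nodes are within distance 3 [8]. Cut such an ordering into *groups* of 10 to 19 consecutive nodes. Members of a group can share their measurements in $O(1)$ rounds. Global decisions are made by flooding, during which the allocation is held fixed.

1. *Initialization.* Set
$$U=\max_{y\text{ feasible}}\ \sum_i\Big[f_i'(x_i)(x_i-y_i)-\tfrac12(x_i-y_i)^2\Big].\tag{4}$$
If $U=0$, stop.

2. *Iteration.* Repeat the following *pass*.

   (a) Using the present marginal costs, fix the function $H(p)=\frac12\sum_i(p-f_i'(x_i))_+^2$, where $z_+=\max(z,0)$. Set $p^-=\min_i f_i'(x_i)$ and define $p^+$ by $H(p^+)=\kappa U$.

   (b) Repeat $\lceil\log_2 4\kappa\rceil$ times: choose $p$ with $H(p)=\frac12(H(p^-)+H(p^+))$ and run TEST$(p)$. Set $p^-=p$ if it returns *low*, and $p^+=p$ if it returns *high*.

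   (c) Replace $U$ by $23U/24$.

**TEST$(p)$.** Put $\delta=U/80$, clear all marks, and repeat:

(i) B-mark each node with $f_i'(x_i)\ge p$. S-mark each node with $f_i'(x_i)\le p$ or $x_i=0$. If all nodes are B-marked, return *low*. Otherwise, if all are S-marked, return *high*.

(ii) In each group choose a buyer that has no B-mark and a seller that has no S-mark, where such nodes exist. Give each four helpers from the group, keeping the cells disjoint. Declare these traders *active*.

(iii) Let $g_0$ and $x^0$ be a trader's present margin and share. Put $R=g_0/\kappa$ for a buyer and $R=\min(g_0/\kappa,x^0)$ for a seller. Its speed starts at $s_0=R/(4A\tau^2)$.

(iv) *Session.* Run EPOCH as long as $\sum g^2$ over active buyers and $\sum g^2$ over active sellers both exceed $\delta$.

(v) If the buyers' sum is at most $\delta$, B-mark all buyers of this session. Otherwise S-mark all its sellers.

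**EPOCH.** Let $P$ and $Q$ be the total speeds of the active buyers and the active sellers. A trader of speed $s$ receives the quota

$$\eta=\frac s\tau\cdot\frac{\min(P,Q)}{P}\quad\text{(buyer)},\qquad \eta=\frac s\tau\cdot\frac{\min(P,Q)}{Q}\quad\text{(seller)}.$$

There follow $\tau$ synchronized *steps*. In each step the total share of an active cell rises by $\eta$ for a buyer and falls by $\eta$ for a seller. The helpers move as below, and the trader makes up the difference.

- *Normal step.* If no release has begun and $g\ge4\kappa s/\tau$, the cell earns the *credit* $e=\eta\min(g,\kappa s)$. The spare pair uses it to advance PREPARE$(2s)$, unless that is already finished.
- *Release step.* Otherwise the standby pair performs the next of $\tau$ equal parts of its release.

At the end of the epoch, a trader becomes inactive if its release has begun, or if it is a seller whose share is at most $x^0/2$. Any other trader whose credit earned at speed $s$ totals at least $A\tau^6s^2$ doubles its speed. Its two pairs then exchange roles, and the new spare pair starts afresh from its present shares.

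**PREPARE$(r)$.** Put $w=4\tau^2r$. The pair makes four moves in order:

1. Raise the share of the first helper by $w$.
2. Raise the share of the second by $w$.
3. Raise by a further $w$ the helper that now has the larger marginal cost (either one, in a tie).
4. Lower the other helper by $w$.

Credit $e$ advances the current move by $e/(80\kappa r)$, or by what remains of it. If all four moves are completed, the release is to shift $w/2$ from the twice-raised helper to the other.

Before each advance, compute $m=f_j'(x_j)-p$ for the helper $j$ about to move. The four moves are abandoned in two cases.

- If $m\le-9\kappa r$, preparation is finished. The release is to raise $j$ by $r$.
- If $m\ge9\kappa r$, keep this value of $m$ and raise $j$ by $\ell=8\kappa r^2/m$. Credit $e$ advances this move by $e/(16m)$, or by what remains. The release is to lower $j$ by $\ell$.

### 5.3 Algorithm Properties: Feasibility, Monotonicity and Convergence

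The quotas of buyers and sellers cancel, so the file is conserved. Lemma 4 shows that shares remain non-negative and that no cell loses in any step when its trades are valued at price $p$. These facts give feasibility and monotonicity.

Lemma 5 shows that a long session must be profitable, and Lemma 6 shows that $U$ always bounds the excess cost. Theorem 3 combines them into the rate stated in the abstract. The algorithm measures only marginal costs, and its running time depends on the network only through $D$.

## 6. Conclusions and Future Work

For measured costs in the class (1), the flooded form of the algorithm of [9] is optimal among thrifty admissible algorithms. Without thrift its halving time can be improved by a factor of order $\min(D,\kappa^{1/4})$, up to a factor $\sqrt{\log\kappa}$, and by no more. Several questions remain.

- The factor $\sqrt{\log\kappa}$ comes from the search for a price. An algorithm whose cells keep their speeds as the price changes might remove it.
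- Our lower bound concerns the first halving. Later halvings may be cheaper.
- Our constants are large, and we make no claim about performance at moderate $\kappa$.

## 7. Appendix: Mathematical Derivations

All constants hidden in $O(\cdot)$ are absolute.

We begin with the lower bounds. Fix an admissible algorithm and an outcome of its random choices. Let $x(t)$ be its run on instance (3), and put $h_t=\max_{u\le t}x_2(u)$, so that $h_0=0$.

The *instance altered at time $t$* replaces $f_2$ by

$$\tilde f_2(y)=\frac{y^2}{2}+\frac{\kappa-1}{2}(y-h_t)_+^2,$$

which satisfies (1). Tildes denote the total cost and the run on this instance.

**LEMMA 1:**

(a) $\Gamma(x(0))=1/4$. If $\Gamma(x(T))\le1/8$, then $h_T>1/7$.

(b) In the instance altered at time $t$, we have $\tilde x(t+1)=x(t+1)$. Moreover, $\tilde x_1(u)=x_1(u)$ and $\tilde F(\tilde x(u))\le F(x(t))$ for $t\le u\le t+D$.

**PROOF:** (a) Since $C\ge1$, moving the relays' shares to node 1 cannot raise the cost. Hence

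$$F(x)\ge\tfrac12(1-x_2)^2+\tfrac12x_2^2=\tfrac14+(\tfrac12-x_2)^2,$$

with equality when the relays are empty. Thus $F^*=1/4$, while $F(x(0))=1/2$. If $\Gamma\le1/8$, then $x_2\ge\frac12-\frac1{\sqrt8}>\frac17$.

(b) The two instances give the same measurements through round $t$, so the runs agree through $x(t+1)$. The first differing measurement can occur only at node 2, in round $t+1$ or later. Its effects reach node 1 no earlier than round $t+D$, and so cannot change $x_1(u)$ for $u\le t+D$. Monotonicity of the altered run gives $\tilde F(\tilde x(u))\le\tilde F(\tilde x(t))=F(x(t))$. ∎

Our first theorem applies this lemma over one round and over $D$ rounds.

**THEOREM 1:** Let $\kappa\ge256$ and $C=\kappa^{1/4}$. On any connected network of diameter $D$, if a run of an admissible algorithm on instance (3) has $\Gamma(x(T))\le\Gamma(x(0))/2$, then

$$T\ge\max\Big(\frac{\kappa}{25},\ \frac{D\kappa^{3/4}}{20}\Big).$$

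**PROOF:** *(i) One round.* Lemma 1(b) with $u=t+1$ gives

$$F(x(t))-F(x(t+1))\ge\frac{\kappa-1}{2}(h_{t+1}-h_t)^2.$$

Summing over $t<T$ and using the Cauchy–Schwarz inequality, we get $\frac14\ge(\kappa-1)h_T^2/(2T)$. Therefore $T\ge2(\kappa-1)/49\ge\kappa/25$.

*(ii) $D$ rounds.* We claim that for every $t$,

$$F(x(t))-F(x(t+D))\ge(C-1)(h_{t+D}-h_t)-\frac{2}{3\sqrt\kappa}.\tag{5}$$

This is clear if $h_{t+D}=h_t$. Otherwise write $h=h_t$ and $z=h_{t+D}$, and choose $u\in(t,t+D]$ with $x_2(u)=z$. Let $W$ be the relays' total share in $x(u)$. Since $CW\le F(x(0))=\frac12$, the relays' quadratic costs total at most $W^2/2\le1/(8C^2)$.

Put $y=\tilde x_2(u)$. Node 1 holds the same share in both runs, so by feasibility the relays hold $W+z-y$ in the altered run. Discard their quadratic costs in that run and use $(y^2-z^2)/2\ge z(y-z)$. This gives

$$\begin{aligned}
\tilde F(\tilde x(u))-F(x(u))
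&\ge(C-z)(z-y)+\frac{\kappa-1}{2}(y-h)_+^2-\frac1{8C^2}\\
&\ge(C-1)(z-h)-C(y-h)_++\frac{\kappa-1}{2}(y-h)_+^2-\frac1{8C^2}\\
&\ge(C-1)(z-h)-\frac{C^2}{2(\kappa-1)}-\frac1{8C^2}.
\end{aligned}$$

For $C^2=\sqrt\kappa$ and $\kappa\ge256$, the two subtracted terms total at most $2/(3\sqrt\kappa)$. Since $\tilde F(\tilde x(u))\le F(x(t))$ and $F(x(u))\ge F(x(t+D))$, inequality (5) follows.

Let $n=\lceil T/D\rceil$ and sum (5) over $t=0,D,\ldots,(n-1)D$. We obtain

$$\frac{2n}{3\sqrt\kappa}\ge\frac{C-1}{7}-\frac14\ge\frac{5C}{112},$$

where the last step uses $C\ge4$. Hence $n\ge\kappa^{3/4}/15$. As $\kappa^{3/4}\ge64$, we have $T>(n-1)D\ge D\kappa^{3/4}/20$. ∎

The following standard estimate serves both the baseline and our algorithm.

**LEMMA 2:** The quantity (4) satisfies $\Gamma(x)\le U\le\kappa\Gamma(x)$. An iteration of the baseline lowers $F$ by at least $\Gamma(x)/\kappa$.

**PROOF:** Taking $y$ in (4) to be the optimal allocation and using the left side of (1) gives $\Gamma\le U$. By the right side of (1), expression (2) is an upper bound on $F(y)-F(x)$. If $y$ attains (4), then (2) equals $-U/\kappa$ at the feasible point $x+(y-x)/\kappa$. So the baseline lowers $F$ by at least $U/\kappa$, and this cannot exceed $\Gamma$. ∎

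**THEOREM 2:** Let $\kappa\ge256$. On any connected network of diameter $D$, every thrifty admissible algorithm needs at least $D\kappa/30$ rounds to halve the excess cost of instance (3) with $C=\kappa+1$. The baseline is thrifty and admissible, and it halves the excess cost of every instance in $O(D\kappa)$ rounds.

**PROOF:** In the original instance and in every altered one, nodes 1 and 2 have marginal cost at most $\kappa<C$. A thrifty algorithm therefore leaves the relays empty. Feasibility and Lemma 1(b) then give $\tilde x(u)=x(u)$ for $u\le t+D$, and so

$$F(x(t))-F(x(t+D))\ge\frac{\kappa-1}{2}(h_{t+D}-h_t)^2.$$

As in part (i) above, $\lceil T/D\rceil\ge2(\kappa-1)/49$. This implies $T\ge D\kappa/30$.

Lemma 2 gives the admissibility and the rate of the baseline. Its update has the form $y_i=(x_i+(p-f_i'(x_i))/\kappa)_+$ for some $p$. If it violated thrift, then $p$ would exceed the marginal cost of every holder. Every positive share would then grow, contradicting feasibility. ∎

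We now turn to the algorithm of section 5. In a session at price $p$, the *net cost* of node $j$ is $\varphi_j(y)=f_j(y)-py$. The *gain* $\gamma$ of a cell is the decrease in its total net cost since the session began. Because the file is conserved, the gains of all cells add up to the decrease in $F$.

When a share crosses an interval $I$ in a step, we call $\int_I|\varphi_j'|$ the *variation* of that move. The part of the variation accumulated while $\varphi_j$ rises is the *ascent*. Thus variation equals net decrease plus twice the ascent.

**LEMMA 3:** Consider PREPARE$(r)$ in a cell of speed $s=r/2$.

(a) In a normal step the moving helper travels at most $\eta/2$, keeps a non-negative share, and has variation at most $e/8$.

(b) Preparation is finished by the time the credit totals $A\tau^6s^2$.

(c) Each of the $\tau$ parts of the release keeps shares non-negative, changes the pair's total share by at most $r/\tau$, and lowers the pair's net cost by at least $8\kappa r^2/\tau$. The ascent of the whole release is at most $40\tau^6r^2$.

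**PROOF:** (a) Since $e\le\eta\kappa r/2$, every advance is at most $\eta/2\le r$. An advance of one of the four moves starts with $|\varphi_j'|<9\kappa r$, so $|\varphi_j'|\le10\kappa r$ throughout it. In the move of length $\ell\le r$ we have $m\le\varphi_j'\le2m$. In both cases the variation is at most $e/8$. Only the fourth move lowers a share, and it retraces an earlier rise.

(b) The four moves use credit at most $4w\cdot80\kappa r=5120\tau^6s^2$. The move of length $\ell$ uses $16m\ell=512\kappa s^2\le128\tau^6s^2$. Credit goes unused in at most six steps before preparation ends, and a step earns at most $\kappa s^2$. The total is below $6000\tau^6s^2$.

(c) Suppose first that $m\le-9\kappa r$. Then $\varphi_j'\le-8\kappa r$ throughout the release, and each part has length $r/\tau$. Suppose next that $m\ge9\kappa r$. Then the release retraces an interval on which $\varphi_j'\ge m$, and each part saves at least $m\ell/\tau=8\kappa r^2/\tau$. Neither case has any ascent.

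Suppose finally that the four moves were completed. Throughout the release, the donor is at least $w/2$ above, and the recipient at least $w/2$ below, the shares at which their marginal costs were compared. By (1), the donor's marginal cost exceeds the recipient's by at least $w$. Each part shifts $w/(2\tau)$, and so saves at least $w^2/(2\tau)=8\kappa r^2/\tau$. Both helpers retrace intervals on which $|\varphi_j'|\le10\kappa r$. The ascent is thus at most $10\kappa rw=40\tau^6r^2$. ∎

Define the buyer's and seller's *surplus* of node $i$ at price $p$ by

$$B_i(p)=\int_{x_i}^{\infty}(p-f_i'(y))_+\,dy,\qquad S_i(p)=\int_0^{x_i}(f_i'(y)-p)_+\,dy.$$

The surplus of a trader means $B_i(p)$ for a buyer and $S_i(p)$ for a seller. By (1), a trader with margin $g>0$ has surplus at most $g^2/2$. The next lemma establishes feasibility and monotonicity.

**LEMMA 4:** The following hold for every cell in a session.

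(a) No release step occurs at speed $s_0$, and $g\ge g_0/2$ at that speed. At every later speed $s$, the standby pair has finished PREPARE$(s)$ and $\gamma\ge187\tau^6s^2$.

(b) All shares remain non-negative, and $\gamma$ never decreases.

(c) The cell's total variation is at most $4\gamma$.

(d) If the trader becomes inactive, then at some moment its surplus was at most twice the cell's final gain.

**PROOF:** *(i) Normal steps.* By Lemma 3(a), the trader moves in its trading direction by between $\eta/2$ and $3\eta/2$. Since $\kappa\eta\le\kappa s/\tau\le g/4$, its margin decreases but stays above $g/2$. Its net cost therefore falls by some $d\ge g\eta/4\ge e/4$. The helper's variation is at most $e/8\le d/2$. So the cell gains at least $d/2\ge e/8$, and its variation is at most three times this gain.

*(ii) The initial speed.* While $g\ge g_0/2$ we have $g\ge4\kappa s_0$, so each step is normal and $e=\eta\kappa s_0$. The credit earned at this speed is at most $A\tau^6s_0^2+\kappa s_0^2$. The trader thus travels at most $\frac32(A\tau^2+1)s_0<R/2$. By induction over the steps, its margin stays at least $g_0/2$, and a seller keeps more than $x^0/2$.

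*(iii) Later speeds.* To reach a speed $s>s_0$, the cell earned credit at least $A\tau^6s^2/4$ at speed $s/2$. Lemma 3(b) shows that its standby pair is ready. By (i), its gain from normal steps is at least $A\tau^6s^2/32\ge187\tau^6s^2$.

Since $e\le\eta\kappa s/2$ at the previous speed, the trader has also travelled at least $A\tau^2s/4\ge2s$. At the start of an epoch, an active trader holds at least the distance it has travelled. (For a seller this is because it still holds more than $x^0/2$.) In either kind of step it moves at most $2s/\tau$. Its share therefore stays non-negative throughout the epoch.

*(iv) Release steps.* When the release begins, $0<g<4\kappa s/\tau\le2\kappa s$. The trader then moves at most $2s$ in all, so $|\varphi_i'|\le4\kappa s$ throughout. Its variation is at most $8\kappa s^2/\tau$ per step. By Lemma 3(c) with $r=s$, the standby pair saves at least this much in each step. This completes (a) and (b).

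The cell's ascent during the release is at most $8\kappa s^2+40\tau^6s^2\le42\tau^6s^2$, which is less than half its gain from normal steps. Together with (i), this proves (c).

*(v) Surplus.* When a release begins, the surplus is at most $g^2/2\le8\tau^6s^2\le\gamma$. A seller that becomes inactive without a release has surplus at most $gx_i\le g(x^0-x_i)$. Its margin has only decreased, so this is at most the fall in its own net cost. By (i), that fall is at most $2\gamma$. ∎

We next bound the length of a session in terms of the progress it makes.

**LEMMA 5:** Every session ends. A session that lowers $F$ by $\Delta$ has $O(\tau^2\log\kappa+\tau^3\sqrt{\Delta/U})$ epochs.

**PROOF:** Call a trader *unrationed* in an epoch if $\eta=s/\tau$. Consider a trader that is still active at the end of some epoch and has so far been unrationed in $n$ epochs. Let $s$ be its speed during the latest epoch, and let $g>0$ be its present margin. All its steps have been normal, so all its earlier margins were at least $g$.

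The condition for a normal step gives $s\le\tau g_0/\kappa$. For a seller we also have $s\le x^0$, by the definition of $s_0$ and part (iii) of the preceding proof. Hence $s/s_0\le4A\tau^3$, and the trader has used $O(\log\kappa)$ speeds.

An unrationed epoch at speed $s'$ earns credit at least $s'\min(g,\kappa s')$. There are consequently at most $1+A\tau^2(1+\kappa s'/g)$ such epochs at that speed. Summing over the speeds gives

$$n=O(\tau^2\log\kappa+\tau^6s/g).$$

If $s=s_0$, then $\tau^6s/g\le\tau^2$. Otherwise $\tau^3s\le\sqrt\gamma$ by Lemma 4(a). In either case, for an absolute constant $K$,

$$g^2\,(n-K\tau^2\log\kappa)_+^2\le K^2\tau^6\gamma.\tag{6}$$

Suppose the session continues after $E$ epochs. In each epoch all active traders on at least one side are unrationed, so one side has been unrationed in $n\ge E/2$ epochs. Sum (6) over the traders still active on that side. Their squared margins total more than $\delta$, and their gains total at most the decrease $\Delta'$ in $F$ so far. Thus

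$$E\le2K\big(\tau^2\log\kappa+\tau^3\sqrt{\Delta'/\delta}\big).$$

Since $\Delta'$ is bounded by the excess cost, the session ends. The stated bound follows from $\Delta'\le\Delta$ and $\delta=U/80$. ∎

The bisection must be analyzed with some care, since each test changes the allocation.

**LEMMA 6:** If $\Gamma\le U$ at the start of a pass, then $\Gamma\le23U/24$ at its end.

**PROOF:** Let $\Delta$ be the decrease in $F$ during the pass. By Lemma 4(c), the total variation in the pass, with each session measured at its own price, is at most $4\Delta$. Let $\Gamma$, $B(p)=\sum_iB_i(p)$ and $S(p)=\sum_iS_i(p)$ refer to the allocation at the start of the pass.

*(i) Surplus changes slowly.* Interpolate linearly across a step of a session at price $p'$, so that $\sum_i dx_i=0$. For any price $p$,

$$\Big|\,d\sum_iB_i(p)\Big|=\Big|\sum_i\big[(p-f_i')_+-(p-p')_+\big]dx_i\Big|\le\sum_i|f_i'-p'|\,|dx_i|.$$

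So $\sum_iB_i(p)$ changes by at most the total variation. When $p'=p$, each individual $B_i(p)$ changes by at most the variation of node $i$. The same statements hold for $S_i$.

*(ii) What a test certifies.* Suppose TEST$(p)$ returns *low*, and consider how each node first received its B-mark. There are three cases.

- A node marked in line (i) had zero buyer's surplus at that moment.
- A buyer that became inactive had, at some moment, surplus at most twice its cell's gain, by Lemma 4(d).
- The buyers still active when a session ended by marking them had total surplus at most $\delta/2$. There are at most 19 such sessions, since each marks a new node in every group that still has a node without a B-mark.

The surpluses at these various moments therefore total at most $2\Delta+19\delta/2\le2\Delta+U/8$. Using (i), carry each node's surplus back to the start of the test, and then carry their sum back to the start of the pass. This adds at most $4\Delta$. The argument for sellers is identical, so

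$$\textit{low}\ \Rightarrow\ B(p)\le6\Delta+\frac U8,\qquad \textit{high}\ \Rightarrow\ S(p)\le6\Delta+\frac U8.\tag{7}$$

*(iii) The bisection.* The right side of (1) gives $B(p)\ge H(p)/\kappa$. For $p<p'$, the expression $(p'-v)_+-(p-v)_+$ is non-increasing in $v$, so the left side of (1) gives

$$B(p')-B(p)\le H(p')-H(p).$$

Also $B_i(p)+S_i(p)=\varphi_i(x_i)-\min_{y\ge0}\varphi_i(y)$. Comparing with the optimal allocation shows that $\Gamma\le B(p)+S(p)$ for every $p$.

At the end of the bisection, $H(p^+)-H(p^-)\le U/4$. We have $B(p^-)\le6\Delta+U/8$, either by (7) or because $p^-$ never moved and $B(p^-)=0$. Hence $B(p^+)\le6\Delta+3U/8$.

If $p^+$ never moved, then $\Gamma\le U\le B(p^+)$. If it moved, then (7) bounds $S(p^+)$. In both cases $\Gamma\le12\Delta+U/2$. Therefore

$$\Gamma-\Delta\le\frac{11}{12}\Gamma+\frac U{24}\le\frac{23}{24}U.\qquad∎$$

Our final theorem counts the rounds.

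**THEOREM 3:** The algorithm of section 5 is deterministic and admissible. On every connected network of diameter $D$, for all costs satisfying (1) and every $0<\epsilon\le1/2$, it reaches $\Gamma(x(T))\le\epsilon\,\Gamma(x(0))$ within

$$T=O\Big(\big(\kappa+D\kappa^{3/4}\big)\sqrt{\log\kappa}\,\log\frac1\epsilon\Big)$$

rounds.

**PROOF:** For $N<10$ the claim follows from Lemma 2, since $D\le8$. For $N\ge10$, admissibility follows from Lemma 4(b) and the cancellation of the quotas.

A test has at most 37 sessions, because 19 sessions ending on the same side mark every node. A pass thus has $O(\log\kappa)$ sessions. Let $U_k$ be the value of $U$ in pass $k=0,1,\ldots$, and let $\Delta_k$ be the decrease in $F$ during that pass. By Lemma 5 and the Cauchy–Schwarz inequality, the pass has

$$O\Big(\tau^2\log^2\kappa+\tau^3\sqrt{\log\kappa}\,\sqrt{\Delta_k/U_k}\Big)$$

epochs. Each epoch takes $O(D+\tau)$ rounds, and setting up each session takes $O(D)$.

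Write $\Gamma_0=\Gamma(x(0))$, which we may assume is positive. By Lemmas 2 and 6, $U_k=(23/24)^kU_0$ bounds the excess cost at the start of pass $k$, and $U_0\le\kappa\Gamma_0$. We need only count the passes with $U_k>\epsilon\Gamma_0$, of which there are $O(\log(\kappa/\epsilon))$.

Now $\Delta_k\le\min(U_k,\Gamma_0)$. The passes with $U_k\ge\Gamma_0$ therefore contribute at most a geometric series, of sum $O(1)$, to $\sum_k\sqrt{\Delta_k/U_k}$. Each of the other $O(\log(1/\epsilon))$ passes contributes at most 1. Hence

$$T=O\Big((D+\tau)\Big[\tau^2\log^2\kappa\,\log\frac\kappa\epsilon+\tau^3\sqrt{\log\kappa}\,\log\frac1\epsilon\Big]\Big).$$

Since $\log^3\kappa=O(\tau)$, the first term in the bracket is absorbed by the second. Finally, $(D+\tau)\tau^3=D\kappa^{3/4}+\kappa$. ∎
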